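# FIXED CONFIDENCE RANKING AND SELECTION UNDER INPUT UNCERTAINTY WITH CONVEX PERFORMANCE AND NO LIPSCHITZ CONSTANT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Sequential elimination procedures for Ranking and Selection with streaming input data must be told how sensitive each design is to the input parameter. We show that convexity can replace this information. Suppose that expected performance is convex in the parameter, that simulations can be run at chosen parameter values, and that a kurtosis bound is known. A reflection estimator then gives a finite-sample selection guarantee without any Lipschitz constant or variance bound. Up to logarithmic factors, the expected number of stages is $O(1+(\sigma^2+w^2)/\Delta^2)$, where $\Delta$ is the performance gap, $\sigma^2$ is a simulation variance, and $w$ is the mean width of the competing designs' $\Delta$-subgradients. For two designs with Gaussian data and noise, this rate is locally minimax up to logarithmic factors, at every pair of convex functions on $\mathbb R^d$ and for every $d$. For smooth performance, a refinement attains the optimal constant of the Gaussian model as the error probability and then the gaps tend to zero.

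## 1 INTRODUCTION

A decision based on simulation can be wrong because too few replications were run, or because the input model was fitted to too few observations. These errors are known as stochastic uncertainty (SU) and input uncertainty (IU). Fixed confidence Ranking and Selection (R&S) seeks the best of finitely many designs with a prescribed probability of correct selection (PCS). Classical procedures control SU only (Bechhofer 1954, Kim and Nelson 2001, Even-Dar et al. 2006). For a fixed input dataset, IU is treated by Song et al. (2015) and Song and Nelson (2019), among others.

Wu and Zhou (2019a) let input data arrive over time and ask how soon a valid selection can be made. Their SE-IU procedure needs on the order of $(\sigma^2+d\nu^2L^2)/\Delta^2$ stages, up to logarithms. Here $d$ is the dimension of the input parameter, $\sigma$ and $\nu$ are sub-Gaussian constants of the outputs and data, and $L$ is a Lipschitz constant of the performance near the unknown parameter. The constants must be supplied, and the guarantee does not cover the suggested use of estimates in their place. Wu and Zhou (2019b) sharpen the procedure by pairwise comparisons, which require Lipschitz constants for differences. Wu et al. (2024) also develop an asymptotically justified procedure, and Wang and Zhou (2025) study fixed budgets.

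We ask whether a finite-sample guarantee is possible without such constants, and what determines the stopping time in their absence. Some structure is necessary, as Section 2.2 shows. Convexity or concavity in the input parameter is a natural choice, since it can often be read from the logic of a model (Shaked and Shanthikumar 1988).

- *Queues.* By Lindley's recursion, a single-server waiting time is a maximum of linear functions of the service and interarrival times. For scale families, it is convex in their means.
- *Project networks.* Completion time is a maximum of path lengths. For scale families, it is convex in the mean activity durations, of which there may be thousands.
- *Planning with recourse.* The optimal cost of a linear program is convex in its right-hand side, hence in a location parameter of demand.

The quadratic test problem of Wu and Zhou (2019a) is concave and is covered as well.

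Under convexity and a known kurtosis bound, Theorem 1 gives a valid procedure and replaces $d\nu^2L^2$ by a squared mean width $w^2$, which the procedure need not know. For smooth performance and small gaps, Theorem 2 shows that a refinement needs $2(V_I+V_S)\Delta^{-2}\log(1/\alpha)$ stages to first order as the error probability $\alpha$ vanishes. Here $V_I$ and $V_S$ are the variances that IU and SU contribute to a performance difference. For two designs in a Gaussian model, Theorem 3 shows that $w$ determines the local minimax stopping time at every convex instance, up to logarithms. Theorem 4 gives a pointwise bound for quadratics.

Several ingredients have precedents. Mak et al. (1999) use the known sign of a Jensen bias to obtain bounds. Cai et al. (2013) construct adaptive confidence intervals for a univariate convex function at a *known* point, using extrapolation for the lower limit. Low (1997) shows that such adaptation fails under smoothness alone. Eckman et al. (2022) use convexity in the decision variable for screening. Kuchibhotla et al. (2024) avoid variance estimation by controlling the signs of batch errors. Our refinement uses verification (Karnin 2016) and betting (Waudby-Smith and Ramdas 2024), and our lower bounds hide perturbations from an oracle, as in Nemirovski and Yudin (1983). The difficulty specific to IU is that the evaluation point is unknown and, in high dimension, far from every simulated point.

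## 2 PROBLEM FORMULATION

### 2.1 Basic Notations

There are $K\ge2$ designs and an open convex parameter set $\Theta\subseteq\mathbb R^d$. A run of design $i$ at $\theta\in\Theta$ returns an output $Y_i(\theta)$ with unknown mean $H_i(\theta)$. The input data $D_1,D_2,\ldots$ are i.i.d. with unknown mean $\theta^c\in\Theta$ and covariance $\Sigma$. We use the following notations.

- (i) $b:=\arg\max_iH_i(\theta^c)$ is the best design, assumed unique, and $\Delta_i:=H_b(\theta^c)-H_i(\theta^c)$.
- (ii) $\partial_\epsilon H(\theta):=\{g: H(u)\ge H(\theta)+g\cdot(u-\theta)-\epsilon\ \ \forall u\in\Theta\}$ is the set of $\epsilon$-subgradients.
- (iii) $|\cdot|$ is the Euclidean norm, and $\operatorname{kl}(u,v)$ is the Kullback–Leibler (KL) divergence between Bernoulli laws.

Runs may be arranged in *groups* that share common random numbers. The law of a group is determined by its designs and parameter values. Each group uses fresh randomness, independent of the data.

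**Assumption 1.** *Every $H_i$ is convex on $\Theta$.*

**Assumption 2.** *A number $\kappa\ge3$ is known such that $\mathbb E\xi^4\le\kappa(\mathbb E\xi^2)^2<\infty$ whenever $\xi$ is a centered linear combination of the coordinates of $D_1$, or of the outputs in one group.*

Assumption 2 carries no information about scale and is preserved under independent sums. It holds with $\kappa=3$ for normal vectors and with $\kappa=9$ for independent exponentials. Some restriction on tails is needed even without IU (Bahadur and Savage 1956).

Our lower bounds use the *Gaussian model*. In it, $\Theta=\mathbb R^d$, $D_n\sim\mathcal N(\theta^c,I)$, and outputs have independent $\mathcal N(0,\sigma^2)$ errors with $\sigma\ge0$. Competing procedures may know all of this. Any other nonsingular data covariance reduces to $I$ by a linear change of variables.

### 2.2 Fixed Confidence R&S without Known Constants

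At each stage, one observation arrives and each design may be run once. We allow the procedure to choose the parameter values of the runs, whereas SE-IU uses the current estimate. The procedure stops at stage $\tau$ and selects $\hat b$. It is *valid* on a class of instances if $\mathbb P(\tau<\infty,\hat b\ne b)\le\alpha$ throughout the class.

Suppose that, in the Gaussian model, altering one $H_i$ only on a set $\mathcal D$ changes the best design and keeps the instance in the class. Couple the two experiments with the same data, errors and internal randomness. They agree until design $i$ is run in $\mathcal D$. Hence a valid procedure satisfies, on the unaltered instance,

$$\mathbb P(\tau\le n)\le2\alpha+\mathbb P(\text{design $i$ is run in $\mathcal D$ by stage }n).\tag{1}$$

This limits what a Lipschitz assumption can achieve, even when performance does not depend on the input at all.

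**Proposition 1** In the Gaussian model, let $K=2$, $\alpha\le1/8$, $H_1\equiv\Delta>0$ and $H_2\equiv0$.

- (i) If a procedure is valid for all $L$-Lipschitz pairs and $n\le\frac12\big(dL^2/(22\Delta^2)\big)^{d/(d+2)}$, then $\mathbb P(\tau>n)\ge1/4$ for some $\theta^c$.
- (ii) If it is valid for all Lipschitz pairs, then $\mathbb P(\tau<\infty)\le2\alpha$ for almost every $\theta^c$.

*Proof.* Replace $H_1(\theta)$ by $\min\{\Delta,L|\theta-\theta^c|-\Delta\}$, so that $\mathcal D$ is a ball of radius $2\Delta/L$ around $\theta^c$. Draw $\theta^c\sim\mathcal N(0,I/n)$. Given $n$ observations and the unaltered experiment, it is normal with covariance $I/(2n)$. Multiplying the ball's volume by the maximal density bounds the average of the last term in (1) by

$$n\,\frac{(4n\Delta^2/L^2)^{d/2}}{\Gamma(d/2+1)}\le n\left(\frac{8en\Delta^2}{dL^2}\right)^{d/2}.$$

In (i), this is at most $1/2$. In (ii), the last term in (1) decreases in $L$ and its average tends to zero. It therefore tends to zero for almost every $\theta^c$, for each $n$. ∎

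## 3 PROCEDURE DESIGN

### 3.1 Reflection Estimator

A convex function lies above its tangent at $\theta^c$. Simulating at a sample mean therefore overestimates $H_i(\theta^c)$, apart from a centered error. A comparison also requires an estimate that errs in the opposite direction. We obtain it by reflecting one sample mean through another.

For positive integers $m$ and $k$, an $(m,k)$-*round* takes the mean $x$ of $m$ fresh observations and the mean $x'$ of $km$ further observations. It then forms

$$y:=x+k(x-x').$$

Let $\bar Y_j(x)$ and $\bar Y_i(x')$ be averages of $km$ runs, and let $\bar Y_j(y)$ be an average of $m$ runs. Runs with the same index may form a group. Define

$$W_{ji}:=\Big(1+\frac1k\Big)\bar Y_j(x)-\frac1k\bar Y_j(y)-\bar Y_i(x').\tag{2}$$

If any of $x,x',y$ lies outside $\Theta$, the round is *void* and $W_{ji}:=-\infty$. Write $\operatorname{clip}(t;u,v):=\min\{\max\{t,u\},v\}$, and set

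$$q:=1/(16\kappa),\qquad p:=q^2,\qquad \psi_\eta(t):=\operatorname{clip}(t;-1/2,\eta).$$

**Lemma 1** Let Assumptions 1 and 2 hold, and suppose $H_j(\theta^c)\le H_i(\theta^c)$. For all $m$ and $k$,

- (i) $\mathbb P(W_{ji}\le0)\ge p$;
- (ii) $\mathbb E\psi_\eta(\lambda W_{ji})\le M_\kappa\eta^4$ for all $\lambda>0$ and $\eta\in(0,1/2]$, where $M_\kappa$ is computable from $\kappa$.

*Proof.* Let $\xi$ be centered, with standard deviation $s$ and $\mathbb E\xi^4\le\kappa s^4$. Hölder's inequality gives $\mathbb E|\xi|\ge s/\sqrt\kappa$, so the negative part of $\xi$ has mean at least $s/(2\sqrt\kappa)$. By the Paley–Zygmund inequality,

$$\mathbb P(\xi\le-\sqrt q\,s)\ge q.\tag{3}$$

Condition on $x$, which we may assume lies in $\Theta$. Put $z':=x'-\theta^c$ and $y^\circ:=x+k(x-\theta^c)$, so that $y=y^\circ-kz'$.

If $y^\circ\notin\Theta$, separation gives a vector $a$ such that the round is void whenever $a\cdot z'\le0$. This has probability at least $q$ by (3).

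If $y^\circ\in\Theta$, take subgradients $g$ of $H_j$ at $y^\circ$ and $g'$ of $H_i$ at $\theta^c$. Convexity gives

$$(k+1)H_j(x)\le kH_j(\theta^c)+H_j(y^\circ),$$

$$H_j(y)\ge H_j(y^\circ)-kg\cdot z',\qquad H_i(x')\ge H_i(\theta^c)+g'\cdot z'.$$

Consequently,

$$W_{ji}\le a\cdot z'+e,\qquad a:=g-g',\tag{4}$$

where $e$ is the simulation error in (2), set to zero in a void round. The vector $a$ does not depend on $x'$. Applying (3) to $a\cdot z'$, and then to $e$ given $x'$, proves (i).

For (ii), let $u\ge0$ and $v>0$. From (3) and from $\operatorname{clip}(\xi;-v,u)\le\xi+\xi^4/v^3$,

$$\mathbb E\operatorname{clip}(\xi;-v,u)\le\min\big\{u-q\min(v,\sqrt q\,s),\ \kappa s^4/v^3\big\}.\tag{5}$$

The first term is nonpositive unless $v<u/q$ or $s<uq^{-3/2}$. In every case, (5) is thus at most $M_0u^4/v^3$, where $M_0:=\kappa q^{-6}$.

Fix $\beta\in(0,1/4]$ with $64M_0(2\beta)^3\le1/2$. Since $\psi_\eta\le\eta$, we may assume $\eta\le q\beta/2$, as larger values are covered by increasing $M_\kappa$. If $y^\circ\notin\Theta$, the expectation in (ii) is at most $\eta-q/2\le0$.

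Otherwise, put $U:=\lambda a\cdot z'$ and $\bar U:=\operatorname{clip}(U;-\beta,\eta)$. Then

$$\mathbb E[\psi_\eta(U+\lambda e)\mid x']\le\bar U+64M_0(\eta-\bar U)^4\le(\bar U+\eta)/2.\tag{6}$$

For $U\in[-\beta,\eta]$, the first inequality is the preceding bound with $u=\eta-U$ and $v=1/2+U$. For $U<-\beta$ it follows by monotonicity, and for $U>\eta$ it is immediate.

Now let $s$ be the standard deviation of $U$. If $s>2\eta q^{-3/2}$, then (5) gives $\mathbb E\bar U\le-\eta$, so the last expression in (6) has nonpositive mean. Otherwise, the middle expression has mean at most

$$\kappa s^4/\beta^3+512M_0(\eta^4+\kappa s^4)\le M_\kappa\eta^4.$$

Together with (4), this proves (ii). ∎

### 3.2 The SR-IU Procedure

By Lemma 1(i), an inferior design fails to beat the best one in a fixed expected fraction of rounds, however steep the functions are. This leads to Selection by Reflection under IU.

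**Procedure: SR-IU**

- **Input.** $\alpha\in(0,1)$, $K$ and $\kappa$. Set $r\leftarrow1$.
- **Step 1.** Set $m:=2^{r-1}$ and $B_r:=\lceil(12/p)\log(Kr(r+1)/\alpha)\rceil$.
- **Step 2.** Perform $B_r$ independent $(m,1)$-rounds, running every design at all three points. Each round takes at most $5m$ stages.
- **Step 3.** Say that $j$ *beats* $i$ if $W_{ji}\le0$ in fewer than $pB_r/2$ of these rounds. If no design beats all the others, set $r\leftarrow r+1$ and return to Step 1.
- **Output.** Select a design that beats all the others.

The following quantities enter only the analysis. For $i\ne b$, define

$$S_i:=\partial_{\Delta_i}H_b(\theta^c)\cup\partial_{\Delta_i}H_i(\theta^c),\qquad \|z\|_i:=\sup_{g,g'\in S_i}(g-g')\cdot z,$$

$$w_i:=\sup_m\sqrt m\,\mathbb E\|\hat\theta_m-\theta^c\|_i,$$

where $\hat\theta_m$ is the mean of $m$ observations. The set $S_i$ is compact, so $\|\cdot\|_i$ is a seminorm and $w_i<\infty$. In the Gaussian model, $w_i=\mathbb E\|Z\|_i$ with $Z\sim\mathcal N(0,I)$, which is the Gaussian mean width of $S_i$.

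In an $(m,1)$-round, let $\mathcal E_i$ be the event that $\|x-\theta^c\|_i$ and $\|x'-\theta^c\|_i$ are both at most $\Delta_i/10$. Lemma 2 below shows that such a round is not void. Set

$$\sigma_i^2:=\sup_m m\,\mathbb E\big[\operatorname{Var}(W_{bi}\mid x,x');\,\mathcal E_i\big].$$

With independent runs of variance at most $\sigma^2$, we have $\sigma_i^2\le6\sigma^2$.

**Theorem 1** Under Assumptions 1 and 2, SR-IU is valid. Furthermore,

$$\mathbb E\tau\le C_\kappa N\big[\log(K/\alpha)+\log\log(3N)\big],\qquad N:=1+\max_{i\ne b}\frac{\sigma_i^2+w_i^2}{\Delta_i^2},$$

where $C_\kappa$ depends only on $\kappa$.

To interpret $w_i$, take $\Theta=\mathbb R^d$. When the gradients exist, let $V_{I,i}$ be the variance of $\nabla(H_b-H_i)(\theta^c)\cdot D_1$.

1. If both functions are $L$-Lipschitz, then $S_i$ lies in a ball of radius $L$, and $w_i^2\le4L^2\operatorname{tr}\Sigma$. This recovers the order of SE-IU without knowledge of $L$.
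2. In the Gaussian model, if each function is a maximum of $M$ affine functions with slopes of norm at most $L$, then $w_i^2\le8L^2\log(2M)$ in every dimension.
3. If both Hessians are everywhere at most $Q$, then $\|z\|_i\le|\nabla(H_b-H_i)(\theta^c)\cdot z|+\sqrt{8\Delta_i z^\top Qz}$. Hence
$$\frac{w_i^2}{\Delta_i^2}\le\frac{2V_{I,i}}{\Delta_i^2}+\frac{16\operatorname{tr}(Q\Sigma)}{\Delta_i}.\tag{7}$$
Only the difference of the gradients appears in the leading term, so the common input distribution effect is exploited automatically.

The proof uses a geometric fact.

**Lemma 2** Let Assumption 1 hold. For $j\in\{b,i\}$, take $g_j\in\partial_0H_j(\theta^c)$ and put $R_j(z):=H_j(\theta^c+z)-H_j(\theta^c)-g_j\cdot z$. If $\|z\|_i<\Delta_i$, then $\theta^c+z\in\Theta$ and $0\le R_j(z)\le\|z\|_i$.

*Proof.* If $\theta^c+z\notin\Theta$, separation gives a vector $v$ with $v\cdot u<v\cdot z=\Delta_i$ for all $u\in\Theta-\theta^c$. Since $R_j\ge0$, we get $g_j+v\in S_i$, which contradicts $\|z\|_i<\Delta_i$.

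Now let $v$ be a subgradient of $R_j$ at $z$. Then $R_j(u)\ge v\cdot u-h$ for all $u$, where $h:=v\cdot z-R_j(z)$. If $h>\Delta_i$, multiplying this minorant by $\Delta_i/h$ shows that $g_j+(\Delta_i/h)v\in S_i$. Then $\|z\|_i\ge(\Delta_i/h)\,v\cdot z\ge\Delta_i$, a contradiction. Thus $g_j+v\in S_i$, and $R_j(z)\le v\cdot z\le\|z\|_i$. ∎

*Proof of Theorem 1.* By Lemma 1(i) and the Chernoff bound, a design $j\ne b$ beats $b$ in iteration $r$ with probability at most $e^{-pB_r/8}\le\alpha/(Kr(r+1))$. Summing over $j$ and $r$ proves validity.

Fix $i\ne b$, and write $z=x-\theta^c$ and $z'=x'-\theta^c$. On $\mathcal E_i$, Lemma 2 gives

$$\mathbb E[W_{bi}\mid x,x']=\Delta_i+(g_b-g_i)\cdot z'+2R_b(z)-R_b(2z-z')-R_i(z')\ge\Delta_i/2.$$

By Markov's and Chebyshev's inequalities,

$$\mathbb P(W_{bi}\le0)\le\frac{20w_i}{\Delta_i\sqrt m}+\frac{4\sigma_i^2}{m\Delta_i^2}.$$

This is at most $p/4$ for every $i$ once $m\ge m^*:=(160/p)^2N$. Let $r^*$ be the first iteration with $m\ge m^*$. By the Chernoff bound, an iteration $r\ge r^*$ fails to stop with probability at most $Ke^{-pB_r/12}\le1/(r(r+1))$. Iteration $r^*+l$ is therefore reached with probability at most $1/l!$. Since $B_{r^*+l}\le(1+2l)B_{r^*}$,

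$$\mathbb E\tau\le5\cdot2^{r^*}B_{r^*}\Big(1+\sum_{l\ge1}\frac{2^l(1+2l)}{l!}\Big).\tag{8}$$

The claim follows from $2^{r^*}\le4m^*$. ∎

### 3.3 Attaining the Optimal Constant

Counting signs loses a constant factor, which Lemma 1(ii) allows us to recover. A *plan* consists of a candidate $j$, positive integers $m,k$, and rationals $\eta\in(0,1/2]$ and $\lambda_i>0$ for $i\ne j$. Each of its rounds produces the bounded scores

$$X_i:=\log\big(1+\psi_\eta(\lambda_iW_{ji})\big)-M_\kappa\eta^4.$$

These require at most $(k+1)m$ runs of any design. If data for the next round are collected during the current one, each round takes $(k+1)m$ stages after one initial batch. The *rate* of a plan is $\min_{i\ne j}\mathbb EX_i/((k+1)m)$. Fix an enumeration of all plans.

**Procedure: Verified SR-IU**

- **Input.** $\alpha$, $K$, $\kappa$ and a positive integer $J$. Set $\ell:=\log(2/\alpha)$.
- **Step 1.** Estimate the rates of the first $J$ plans. Use enough rounds for Hoeffding's inequality to make all errors at most $1/J$ with probability at least $1-J^{-2}$. Take the plan with the largest estimate $\hat\gamma$. If $\hat\gamma\le3/J$, go to Step 3.
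- **Step 2.** Perform $\lceil\ell/((k+1)m(\hat\gamma-2/J))\rceil$ fresh rounds of this plan. If the scores $X_i$ sum to at least $\ell$ for every $i\ne j$, select $j$ and stop.
- **Step 3.** Run SR-IU afresh at level $\alpha/2$ and return its selection.

To describe small gaps, add $(1-t)\Delta_i$ to the outputs of design $i$, so that its gap becomes $t\Delta_i$. Let $\mathbb E_t$ denote expectation on this instance. Let $V_{S,i}$ be the variance of $Y_b(\theta^c)-Y_i(\theta^c)$ under the grouping in use.

**Theorem 2** Under Assumptions 1 and 2, Verified SR-IU is valid for every $J$. Suppose also that, near $\theta^c$, the $H_i$ are twice continuously differentiable and the output covariances are continuous in the parameter values, and that $V_{S,i}>0$ for all $i\ne b$. There is a choice $J=J(\alpha)$, independent of the instance, for which

$$\limsup_{t\downarrow0}\ t^2\limsup_{\alpha\downarrow0}\frac{\mathbb E_t\tau}{\log(1/\alpha)}\le\max_{i\ne b}\frac{2(V_{I,i}+V_{S,i})}{\Delta_i^2}.$$

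In the Gaussian model, every procedure valid for all convex instances satisfies the reverse inequality with lower limits.

Both variances have coefficient one. The moving average estimator of Wu and Zhou (2019a) inflates at least one of its two variance terms for every window length.

*Proof.* If $j\ne b$, Lemma 1(ii) gives $\mathbb Ee^{X_b}\le1$. By Markov's inequality, Step 2 errs with probability at most $\alpha/2$. This proves validity.

Let $\gamma^*$ be the supremum of all rates, and suppose for now that $\gamma^*>0$. If Step 1 is accurate, each mean score in Step 2 exceeds the required average by at least $1/J$. For fixed $J$, Hoeffding's inequality bounds the failure probability of Step 2 by a quantity that vanishes as $\alpha\to0$ and does not depend on the instance.

Let $J(\alpha)\to\infty$ slowly enough that this bound still vanishes, and that Step 1 and the longest single round take $o(\ell)$ stages. After an accurate Step 1, Step 2 takes $(1+o(1))\ell/\gamma^*$ stages. An inaccurate Step 1 contributes at most $J^{-2}(J\ell+o(\ell))$ to its expected length. Step 3 is reached with probability $o(1)$. It costs $O(\ell)$ by the argument for (8), because $W_{bi}$ converges in probability to the gap as $m\to\infty$. Hence

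$$\limsup_{\alpha\downarrow0}\mathbb E_t\tau/\ell\le1/\gamma^*.$$

To bound $\gamma^*$ from below, fix $k$ and take $j=b$, $m=\lceil t^{-3/2}\rceil$ and $\eta\sim t^{1/7}$. Let $\mathcal G$ be the event that $x$ and $x'$ lie in a fixed, sufficiently small ball around $\theta^c$. Fourth moments give $\mathbb P(\mathcal G^c)=O(m^{-2})$. On $\mathcal G$, Taylor's formula gives

$$W_{bi}=t\Delta_i+\nabla(H_b-H_i)(\theta^c)\cdot z'+e+O(|z|^2+|z'|^2).$$

It follows that

$$\mathbb E_t[W_{bi};\mathcal G]=t\Delta_i+O(m^{-1}),\quad \mathbb E_t[W_{bi}^2;\mathcal G]=\frac{v_i+o(1)}m,\quad \mathbb E_t[W_{bi}^4;\mathcal G]=O(m^{-2}),$$

where $v_i=(V_{I,i}+V_{S,i})/k+O(k^{-2})$ is positive for large $k$. For every real $u$,

$$\log(1+\psi_\eta(u))\ge u-u^2/2-|u|^3-u^4/\eta^3.$$

Choose $\lambda_i\sim mt\Delta_i/v_i$ and apply this with $u=\lambda_iW_{bi}$ on $\mathcal G$. The cubic term contributes $O(t^{3/4})$. The quartic term and $M_\kappa\eta^4$ contribute $O(t^{4/7})$, and $\mathcal G^c$ contributes $O(m^{-2})$. Since $mt^2\sim t^{1/2}$,

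$$\mathbb E_tX_i\ge(1+o(1))\,mt^2\Delta_i^2/(2v_i).$$

In particular, $\gamma^*>0$ for small $t$. Dividing by $(k+1)m$, and letting $t\to0$ and then $k\to\infty$, proves the upper bound.

For the converse, we use the standard change of measure inequality (Kaufmann et al. 2016, Lemma 1). If each stage contributes at most $I_0$ to the KL divergence between two instances with different best designs, then validity at level $\alpha<1/2$ implies

$$I_0\,\mathbb E\tau\ge\operatorname{kl}(1-\alpha,\alpha).\tag{9}$$

Put $V:=V_{I,i}+2\sigma^2$. Move $\theta^c$ by $-s\nabla(H_b-H_i)(\theta^c)$, lower $H_b$ by $s\sigma^2$, and raise $H_i$ by $s\sigma^2$. Then $I_0=s^2V/2$, and the gap becomes $t\Delta_i-sV+O(s^2)$. It is negative for $s=(1+\epsilon)t\Delta_i/V$ and small $t$. Apply (9), take the two limits, and let $\epsilon\downarrow0$. ∎

### 3.4 Implementation Guidance

If all $H_i$ are concave, compute $W_{ij}$ from the negated outputs and use it in place of $W_{ji}$. The results then hold with the subgradients of $-H_i$.

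Adding the same known function of $\theta$ to all outputs leaves the best design unchanged. Thus the procedures also cover nonconvex functions on $\mathbb R^d$ whose Hessians are known to lie between $-MI$ and $MI$: add $M|\theta|^2/2$. By (7), a loose value of $M$ affects only a term of order $1/\Delta_i$. It does not affect the limit in Theorem 2.

The numerical constants are conservative. For example, if the data and the groups of outputs are symmetric about their means, the proof of Lemma 1(i) permits $p=1/4$.

## 4 LOWER BOUNDS

In this section we use the Gaussian model with $K=2$ and $\alpha\le1/8$. Validity refers to the class of all convex pairs. We drop the subscript $i$ from $\Delta_i$, $S_i$, $w_i$ and $\|\cdot\|_i$. Shifting the two functions vertically in (9) gives

$$\mathbb E\tau\ge4\sigma^2\Delta^{-2}\operatorname{kl}(1-\alpha,\alpha)$$

at every instance. It remains to account for $w$.

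### 4.1 Local Optimality at Every Convex Instance

Fix an instance $(\theta^c,H_1,H_2)$. Call a measurable set $A$ *$n$-typical* if $\mathbb P(\hat\theta_n\in A)\ge0.99$, and let

$$A^+:=\{u+z:u\in A,\ |z|\le n^{-1/2}\}.$$

An *$A$-neighbor* is an instance $(\theta',H_1,H_2(\cdot+s)+a)$ with $\theta',\theta'+s\in A^+$ whose gap is at least $\Delta$. Either design may be best. A neighbor thus keeps the shapes of both functions and evaluates each at a statistically plausible point.

**Theorem 3** There is an absolute constant $c>0$ such that the following statements hold in this model, for every $d$ and every convex instance.

- (i) If $n\log(2n)\le cw^2/\Delta^2$, then for every valid procedure and every $n$-typical $A$, some $A$-neighbor has $\mathbb P(\tau>n)\ge1/4$.
- (ii) If $n\ge(204w/\Delta)^2$, there is an $n$-typical $A$ such that the width $w'$ and gap $\Delta'$ of every $A$-neighbor satisfy $w'/\Delta'\le5w/\Delta$. The bound of Theorem 1 then holds at all these neighbors with $N=1+(6\sigma^2+25w^2)/\Delta^2$.

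For fixed $\alpha$, the local minimax stopping time is therefore $1+(\sigma^2+w^2)/\Delta^2$ up to logarithmic factors. Part (i) holds even when simulation is noiseless.

*Proof of (i).* Translate and rescale so that $\theta^c=0$, $\Delta=1$, and the mean of $n$ observations has covariance $I$. The original ratio $w/(\Delta\sqrt n)$ becomes $\mathbb E\|Z\|$. Suppose that $\mathbb P(\tau\le n)>3/4$ at every neighbor. We show that $\mathbb E\|Z\|\le C\sqrt{\log(2n)}$, where $C$ denotes an absolute constant that may change between lines.

*Step 1: the slopes nearly agree on $A$.* For $u_1,u_2\in A^+$ and $|z|\le1$, we claim that

$$|H_1(u_1+z)-H_1(u_1)-H_2(u_2+z)+H_2(u_2)|\le1.\tag{10}$$

Otherwise, take $\theta'=u_1$ and $s=u_2-u_1$. Choose $a$ so that the gap at $\theta'$ is 1 and the other design is best at $\theta'+z$. The first $n$ stages under these two parameters are within total variation distance $0.4$. Validity gives $\mathbb P(\tau\le n)\le2\alpha+0.4<3/4$, a contradiction.

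For $u\in A$, apply (10) with $u_i=u$ and with $u_i=u-z$, keeping the other point fixed. This gives

$$H_i(u+z)-2H_i(u)+H_i(u-z)\le2.$$

Let $g_i(u)$ be the subgradient of $H_i$ at $u$ of least norm. Then

$$0\le H_i(u+z)-H_i(u)-g_i(u)\cdot z\le2,\qquad u\in A,\ |z|\le1.$$

By (10), $|g_1(u_1)-g_2(u_2)|\le3$ for $u_1,u_2\in A$. Fix $u_0\in A$, and put $g:=g_2(u_0)$ and $f_i(u):=H_i(u)-g\cdot u$. At each point of $A$, each $f_i$ has a subgradient of norm at most 6. It is therefore 6-Lipschitz on $A$, and

$$f_i(u+z)\le f_i(u)+8,\qquad u\in A,\ |z|\le1.\tag{11}$$

Extend $f_i|_A$ to a 6-Lipschitz function on $\mathbb R^d$, and let $\mu_i$ be its standard Gaussian mean. By the Gaussian Poincaré inequality, its variance is at most 36. Chebyshev's inequality shows that

$$G:=\{u\in A:|f_i(u)-\mu_i|\le60,\ i=1,2\}$$

has standard Gaussian measure at least $0.97$.

*Step 2: some run must supply a nearly tight tangent.* Take $s=0$ and $a=\mu_1-\mu_2-121$. For every $\theta'\in G$, this is a neighbor in which design 1 is best, with a gap in $[1,241]$.

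Let $\tilde H_1$ be the supremum of all affine minorants of $H_1$ whose value at $\theta'$ is at most $H_1(\theta')-242$. It is a finite convex function, and substituting it for $H_1$ makes design 2 best. Call a point $x$ *revealing* if

$$H_1(x)+g_1(x)\cdot(\theta'-x)>H_1(\theta')-242.$$

At every other point, $\tilde H_1=H_1$. By (1), design 1 is run at a revealing point by stage $n$ with probability greater than $1/2$.

For a revealing $x$, the vector $v(x):=g_1(x)-g$ satisfies

$$f_1(u)>f_1(\theta')-242+v(x)\cdot(u-\theta')\qquad\text{for all }u.\tag{12}$$

Comparing this with (11) gives $|v(x)|\le250$.

*Step 3: a list of $n$ tangents forces a small bias.* Keep these two functions fixed and draw $\theta'\sim\mathcal N(0,I)$. Let $\bar\theta$ be its posterior mean given $n$ observations. Both $\bar\theta$ and $\theta'-\bar\theta$ have law $\mathcal N(0,I/2)$. The latter is independent of those observations and of all runs up to stage $n$.

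By a union bound, with probability at least $0.9$, every such run point $x$ of design 1 with $|v(x)|\le250$ satisfies

$$v(x)\cdot(\theta'-\bar\theta)\le250\sqrt{\log(10n)}.$$

Also, $\sqrt2\,\bar\theta\in G$ with probability at least $0.97$. With probability at least $0.97/2$, we have $\theta'\in G$ and a revealing run occurs. These three events intersect. At an outcome in their intersection, (12) and convexity give

$$\mu_1-302-250\sqrt{\log(10n)}\le f_1(\bar\theta)\le(1-2^{-1/2})f_1(0)+2^{-1/2}(\mu_1+60).$$

Hence $\mu_1-f_1(0)\le C\sqrt{\log(2n)}$. Exchanging the designs in Steps 2 and 3 gives the same bound for $\mu_2-f_2(0)$.

*Step 4: a small bias forces a small width.* If $g'\in\partial_1H_i(0)$ and $z\in G$, then

$$(g'-g)\cdot z\le f_i(z)-f_i(0)+1\le C\sqrt{\log(2n)}.$$

Thus $\|z\|\le T:=2C\sqrt{\log(2n)}$ on $G\cap(-G)$, which has measure at least $0.94$.

Let $\rho$ be the diameter of $S$. Since $\|Z\|$ dominates the absolute value of a $\mathcal N(0,\rho^2)$ variable, $\rho\le T$. The seminorm is $\rho$-Lipschitz, so $\operatorname{Var}\|Z\|\le\rho^2$. Chebyshev's inequality now gives $\mathbb E\|Z\|\le T+2\rho\le3T$. This contradicts the hypothesis of (i) when $c$ is small enough. ∎

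*Proof of (ii).* Return to the original units and take

$$A:=\{\theta^c+u:\|u\|\le100w/\sqrt n\},$$

which is $n$-typical by Markov's inequality. Since $\operatorname{diam}S\le\sqrt{\pi/2}\,w$, every $\theta^c+u\in A^+$ has $\|u\|\le\Delta/2$.

Use $g_j$ and $R_j$ from Lemma 2. Suppose $g_j+v\in\partial_{\Delta'}H_j(\theta^c+u)$ with $\Delta'\ge\Delta$. Then $R_j(z)\ge v\cdot z-h$ for all $z$, where $h:=\Delta'+\max(v\cdot u,0)$. As in Lemma 2, $g_j+(\Delta/h)v\in S$. Hence $v\cdot u\le h/2$, and so $h\le2\Delta'$.

It follows that $|v\cdot z|\le2(\Delta'/\Delta)\|z\|$ for all $z$. The neighbor's seminorm is therefore at most $(1+4\Delta'/\Delta)\|z\|\le5(\Delta'/\Delta)\|z\|$. ∎

### 4.2 Dependence on the Confidence Level

In Theorem 1, the factor $\log(1/\alpha)$ multiplies the curvature term of (7). One might expect a bias term of this kind to enter additively. For quadratics of large effective rank, however, the product is necessary, and the bound holds at the instance itself.

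**Theorem 4** In the same model, let $H_1$ and $H_2$ be quadratic with a common nonzero Hessian $Q\succeq0$. Every valid procedure satisfies

$$\mathbb E\tau\ge2(V_I+2\sigma^2)\Delta^{-2}\operatorname{kl}(1-\alpha,\alpha).$$

Moreover, if $\mathbb P(\tau\le n)\ge3/4$ and $\log(32n)\le\operatorname{tr}Q/(16\lambda_{\max}(Q))$, then

$$n\log(32n)\ge\frac{\operatorname{tr}Q}{32\Delta}\log\frac1{4\alpha}.$$

*Proof.* The difference $H_1-H_2$ is affine, so the first claim follows from the perturbation in the proof of Theorem 2, now without a remainder.

For the second claim, assume $b=1$ and $\theta^c=0$, and let $g_i:=\nabla H_i(0)$. Put $\Lambda:=\log(32n)$, draw $v\sim\mathcal N(0,\Delta Q/\Lambda)$, and define

$$H_2^v(z):=\max\{H_2(z),\ H_2(0)+(g_2+v)\cdot z-\Delta\}.$$

This differs from $H_2$ at $z$ only if $v\cdot z>\Delta+z^\top Qz/2$. Since $(\Delta+z^\top Qz/2)^2\ge2\Delta z^\top Qz$, that event has probability at most $e^{-\Lambda}$ for each $z$. Averaged over $v$, the probability of running design 2 at an altered point by stage $n$ is at most $1/32$ on the original instance.

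Chebyshev's inequality gives

$$\mathbb P\big(|v|^2<\Delta\operatorname{tr}Q/(2\Lambda)\big)\le8\lambda_{\max}(Q)/\operatorname{tr}Q\le1/2.$$

By symmetry, with probability at least $1/4$,

$$|v|^2\ge\frac{\Delta\operatorname{tr}Q}{2\Lambda}\ge8\Delta\lambda_{\max}(Q)\qquad\text{and}\qquad(g_1-g_2)\cdot v\le0.$$

Fix such a $v$ for which the probability of running design 2 at an altered point is at most $1/8$. At $z:=4\Delta v/|v|^2$, we have $z^\top Qz/2\le\Delta$, and so

$$H_2^v(z)\ge H_2(0)+g_2\cdot z+3\Delta>H_1(z).$$

Let $\mathcal F$ be the event that design 1 is selected by stage $n$ and design 2 is never run at an altered point. On the original instance, $\mathbb P(\mathcal F)\ge1/2$. On the instance $(z,H_1,H_2^v)$, validity bounds its probability by $\alpha$. It has the same probability on $(z,H_1,H_2)$.

The KL divergence between the first $n$ stages of $(0,H_1,H_2)$ and $(z,H_1,H_2)$ is at most $n|z|^2/2$. By data processing,

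$$\frac{16n\Delta\Lambda}{\operatorname{tr}Q}\ge\frac{n|z|^2}2\ge\operatorname{kl}(1/2,\alpha)\ge\frac12\log\frac1{4\alpha}.\qquad∎$$

## 5 CONCLUSION AND FUTURE DIRECTIONS

Given a kurtosis bound and freedom to choose simulation parameters, convexity makes fixed confidence selection with streaming data possible without sensitivity constants. For two designs in the Gaussian model, the local minimax cost of IU is the squared mean width of the approximate subgradients divided by the squared gap, up to logarithms. For smooth Gaussian instances, not knowing the constants costs nothing to first order as the error probability and then the gaps vanish.

We have not optimized the finite-sample constants or tested the procedures numerically. It also remains to determine the exact logarithmic factors, and to find when curvature shared by two designs can be exploited at a single low-dimensional instance. The local comparison in Theorem 3 does not settle that question.

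## REFERENCES

- Bahadur, R. R., and L. J. Savage. 1956. "The Nonexistence of Certain Statistical Procedures in Nonparametric Problems". *The Annals of Mathematical Statistics* 27(4):1115–1122.
- Bechhofer, R. E. 1954. "A Single-sample Multiple Decision Procedure for Ranking Means of Normal Populations with Known Variances". *The Annals of Mathematical Statistics* 25(1):16–39.
- Cai, T. T., M. G. Low, and Y. Xia. 2013. "Adaptive Confidence Intervals for Regression Functions under Shape Constraints". *The Annals of Statistics* 41(2):722–750.
- Eckman, D. J., M. Plumlee, and B. L. Nelson. 2022. "Plausible Screening Using Functional Properties for Simulations with Large Solution Spaces". *Operations Research* 70(6):3473–3489.
- Even-Dar, E., S. Mannor, and Y. Mansour. 2006. "Action Elimination and Stopping Conditions for the Multi-armed Bandit and Reinforcement Learning Problems". *Journal of Machine Learning Research* 7:1079–1105.
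- Karnin, Z. 2016. "Verification Based Solution for Structured MAB Problems". In *Advances in Neural Information Processing Systems* 29.
- Kaufmann, E., O. Cappé, and A. Garivier. 2016. "On the Complexity of Best-arm Identification in Multi-armed Bandit Models". *Journal of Machine Learning Research* 17(1):1–42.
- Kim, S.-H., and B. L. Nelson. 2001. "A Fully Sequential Procedure for Indifference-zone Selection in Simulation". *ACM Transactions on Modeling and Computer Simulation* 11(3):251–273.
- Kuchibhotla, A. K., S. Balakrishnan, and L. Wasserman. 2024. "The HulC: Confidence Regions from Convex Hulls". *Journal of the Royal Statistical Society, Series B* 86(3):586–622.
- Low, M. G. 1997. "On Nonparametric Confidence Intervals". *The Annals of Statistics* 25(6):2547–2554.
- Mak, W.-K., D. P. Morton, and R. K. Wood. 1999. "Monte Carlo Bounding Techniques for Determining Solution Quality in Stochastic Programs". *Operations Research Letters* 24(1–2):47–56.
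- Nemirovski, A. S., and D. B. Yudin. 1983. *Problem Complexity and Method Efficiency in Optimization*. Wiley.
- Shaked, M., and J. G. Shanthikumar. 1988. "Stochastic Convexity and Its Applications". *Advances in Applied Probability* 20(2):427–446.
- Song, E., and B. L. Nelson. 2019. "Input-output Uncertainty Comparisons for Discrete Optimization via Simulation". *Operations Research* 67(2):562–576.
- Song, E., B. L. Nelson, and L. J. Hong. 2015. "Input Uncertainty and Indifference-zone Ranking & Selection". In *Proceedings of the 2015 Winter Simulation Conference*, 414–424.
- Wang, Y., and E. Zhou. 2025. "Ranking and Selection with Simultaneous Input Data Collection". arXiv:2503.11773.
- Waudby-Smith, I., and A. Ramdas. 2024. "Estimating Means of Bounded Random Variables by Betting". *Journal of the Royal Statistical Society, Series B* 86(1):1–27.
- Wu, D., Y. Wang, and E. Zhou. 2024. "Data-driven Ranking and Selection under Input Uncertainty". *Operations Research* 72(2):781–795.
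- Wu, D., and E. Zhou. 2019a. "Fixed Confidence Ranking and Selection under Input Uncertainty". In *Proceedings of the 2019 Winter Simulation Conference*.
- Wu, D., and E. Zhou. 2019b. "Ranking and Selection under Input Uncertainty: Fixed Confidence and Fixed Budget". arXiv:1708.08526, version of March 2019.
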